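\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vu}{\bm{u}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vg}{\bm{g}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Understanding Straight-Through Estimator by a Single Angle:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The straight-through estimator (STE) trains networks with quantized activations by using a surrogate derivative in the backward pass. The main theorem of \citet{yin2019} concerns a two-linear-layer network with binary activation and Gaussian data. It says that the ReLU and clipped ReLU surrogates give a convergent descent method, and that the identity surrogate does not. We give a short, self-contained proof. The loss is a quadratic polynomial in the second-layer weights and one angle, so descent follows from an exact expansion once we know which way the angle turns. One argument covers both ReLUs, and no Lipschitz estimate for the gradient is needed. We obtain convergence of the whole sequence, where the original argument ends with subsequences. For the identity surrogate, we show that every run started near a spurious local minimizer eventually increases the loss.
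\end{abstract}

\section{Introduction}
Quantizing the activations of a neural network makes inference cheap, but it makes the sample loss piecewise constant in the hidden weights. Back-propagation then returns zero almost everywhere. The usual remedy is the straight-through estimator \citep{bengio2013}, which back-propagates through the derivative of a surrogate function. The resulting direction is called the coarse gradient. \citet{yin2019} explained, in a model with two trainable layers, why some surrogates lead to a critical point of the population loss while others are unstable. This paper simplifies the proof of their theorem.

\subsection{Related Works}
The closest work is \citet{yin2019}, and we know of no other proof of its Theorem~1. That proof has fourteen lemmas. It combines a Lipschitz bound for the population gradient with a bound on the squared norm of the coarse gradient, derived separately for each ReLU. An earlier analysis \citep{yin2018} treats a normalized iteration with the ReLU surrogate. Later work addresses other problems: classification with a fixed second layer and a class of surrogates \citep{long2021}, finite samples and binary weights \citep{jeong2025}, generalization \citep{ying2026}, and wide networks \citep{eamaz2027}.

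Several of our ingredients are borrowed. The loss formula, the critical points and the computation in Lemma~\ref{lem:id} are from \citet{yin2019}. So are the polar coordinates, the reflection $\theta\mapsto\pi-\theta$, and the idea of separating the second-layer gradient from the coarse gradient, all used in Lemma~\ref{lem:coarse}. Following the angle, whose motion is decided by the sign of an inner product, is the method of \citet{du2018} for networks with ReLU activation. Deducing finite length from a gradient inequality goes back to {\L}ojasiewicz (see \citealp{absil2005}), and the geometric decay in Lemma~\ref{lem:turn} is the argument of \citet{polyak1963}. Everything we use is proved below.

\subsection{Main Contributions}
The simplification has three parts.
\begin{enumerate}
\item \emph{We prove descent in terms of the angle between the student and teacher filters.} In this variable the loss is quadratic. This removes the Lipschitz analysis and the comparison between coarse and true gradients, and the non-differentiable points need no separate treatment.
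\item \emph{We treat both ReLUs at once.} Conditioning on one patch writes the coarse gradient as a single integral against a monotone weight. The integral is never evaluated.
\item \emph{We show that the angle has finite total variation.} This takes a few lines, because the loss does not depend on the angle when the student and teacher second layers are orthogonal. Convergence of the iterates follows.
\end{enumerate}

\noindent{\bf Organization.} Section~2 describes the model and its landscape. Section~3 states the theorem and the lemmas behind it. Appendix~A contains all the proofs, and Appendix~B contains an example that explains the order of the quantifiers.

\medskip
\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\I$ for the $m\times m$ identity matrix, and $\one\in\R^m$ for the all-ones vector. An index $t$ means evaluation at the $t$-th iterate. It is a superscript on vectors and a subscript on scalars, as in $\vd^t$, $\theta_t$ and $f_t$.

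\section{Learning Two-Linear-Layer CNN with Binary Activation}
Let $\sigma(x)=1_{\{x>0\}}$ act entrywise, and let $\Z\in\R^{m\times n}$ have independent standard Gaussian entries and rows $\Z_i^\top$. Fix teacher weights $\vv^*\in\R^m\setminus\{\zero\}$ and $\vw^*\in\R^n$ with $\|\vw^*\|=1$. The residual and population loss of a student $(\vv,\vw)$ are
\[
R:=\vv^\top\sigma(\Z\vw)-(\vv^*)^\top\sigma(\Z\vw^*),
\qquad f(\vv,\vw):=\tfrac12\,\E[R^2].
\]
We take $n\ge2$, as is implicit in \citet{yin2019}.\footnote{For $n=1$, append a zero coordinate to $\vw^0$ and $\vw^*$, which changes neither the dynamics nor the loss. The limit in Theorem~\ref{thm}(i) is then a local minimizer of the original problem, since $f$ is locally constant in $\vw$. In part (ii), the hypothesis of local minimality should be read as $\bar s<0$, with $\bar s$ as in Section~2.2.}

\subsection{Back-propagation and Coarse Gradient Descent}
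Back-propagation with a surrogate $\mu'$ in place of $\sigma'$ produces, in expectation, the directions
\[
\vd:=\E\big[R\,\sigma(\Z\vw)\big],\qquad
\vg:=\E\Big[R\sum_{i=1}^m v_i\,\mu'(\Z_i^\top\vw)\,\Z_i\Big]
\]
for the second and first layer, respectively.

\begin{algorithm}[ht]
\caption{Coarse gradient descent with STE $\mu'$.}\label{alg}
\textbf{Input}: $\vv^0\in\R^m$, $\vw^0\in\R^n$, $\eta>0$.
\begin{algorithmic}
\FOR{$t=0,1,\dots$}
\STATE $\vv^{t+1}=\vv^t-\eta\,\vd^t$, \qquad $\vw^{t+1}=\vw^t-\eta\,\vg^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The ReLU has $\mu'(x)=1_{\{x>0\}}$ and the clipped ReLU has $\mu'(x)=1_{\{0<x<1\}}$. We use only the following property, which they share:
\begin{equation}\label{eq:ste}
\begin{gathered}
\mu'=0\text{ on }(-\infty,0],\text{ and on }(0,\infty)\text{ it is non-increasing,}\\
\text{takes values in }[0,1],\text{ and is not identically zero.}
\end{gathered}
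\end{equation}

\subsection{Preliminaries}
For $\vw\ne\zero$, let $\theta\in[0,\pi]$ be the angle between $\vw$ and $\vw^*$, and put
\[
r:=\|\vw\|,\qquad \vu:=\vw/r,\qquad s:=\vv^\top\vv^*,\qquad \M:=\tfrac14(\I+\one\one^\top).
\]
Choose a unit vector $\ve\perp\vu$ with $\vw^*=\cos\theta\,\vu+\sin\theta\,\ve$. The eigenvalues of $\M$ lie in $[\frac14,\frac{m+1}4]$, so
\begin{equation}\label{eq:contract}
\|\I-\eta\M\|\le1-\eta/4\qquad\text{for }0<\eta\le 1/(m+1).
\end{equation}

\begin{lem}\label{lem:loss}
For $\vw\neq\zero$,
\[
f(\vv,\vw)=F(\vv,\theta):=\frac12(\vv-\vv^*)^\top\M(\vv-\vv^*)+\frac{\theta}{2\pi}\,\vv^\top\vv^*,
\qquad
\vd=\M(\vv-\vv^*)+\frac{\theta}{2\pi}\vv^*.
\]
Also $f(\vv,\zero)=F(\zero,\pi)$.
\end{lem}

Thus $\vd=\partial F/\partial\vv$. Changing first $\vv$ and then $\theta$ gives the exact expansion
\begin{equation}\label{eq:expand}
F(\tilde\vv,\tilde\theta)-F(\vv,\theta)
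=\vd^\top(\tilde\vv-\vv)+\frac12(\tilde\vv-\vv)^\top\M(\tilde\vv-\vv)
+\frac{\tilde\theta-\theta}{2\pi}\,\tilde\vv^\top\vv^*.
\end{equation}

Call a point with $\vw\ne\zero$ \emph{critical} if $\vd=\zero$ and $s\sin\theta=0$. These are the points listed in Lemmas~6 and~8 of \citet{yin2019}. A \emph{saddle point} is a critical point that is not a local extremum. At $\theta=\pi$, the equation $\vd=\zero$ has the unique solution
\begin{equation}\label{eq:vbar}
\bar\vv:=(\I+\one\one^\top)^{-1}(\one\one^\top-\I)\vv^*=\frac{2\,\one^\top\vv^*}{m+1}\one-\vv^*.
\end{equation}
We set $\bar s:=\bar\vv^\top\vv^*$ and $\mathcal S:=\{(\bar\vv,-r\vw^*):r>0\}$.

\begin{prop}\label{prop}
Every critical point is of one of the following types.
\begin{enumerate}
\item $\theta=0$ and $\vv=\vv^*$. This is a global minimizer.
\item A point of $\mathcal S$, with $\bar s<0$. This is a local minimizer.
\item $s=0$. This is a saddle point, and $\nabla f=\zero$ there.
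\item A point of $\mathcal S$, with $\bar s>0$. This is a saddle point.
\end{enumerate}
In particular, the points of $\mathcal S$ are local minimizers if and only if $\bar s<0$.
\end{prop}

\section{Main Results}
The following is Theorem~1 of \citet{yin2019}, with its quantifiers written out and with the two ReLUs extended to the class (\ref{eq:ste}).

\begin{thm}[Convergence]\label{thm}
Let $\{(\vv^t,\vw^t)\}$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] Let $\mu$ be the ReLU, the clipped ReLU, or any surrogate satisfying (\ref{eq:ste}). For every initialization and every $c_{\vw}>0$ there is $\eta_0>0$, depending only on $m,\vv^*,\vv^0,c_{\vw}$, with the following property. If $\eta\le\eta_0$ and $\|\vw^t\|\ge c_{\vw}$ for all $t$, then $f_{t+1}\le f_t$ for all $t$, with equality only at a fixed point, and the whole sequence $\{(\vv^t,\vw^t)\}$ converges to a saddle point or a (local) minimizer of $f$.
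\item[(ii)] Let $\mu(x)=x$, $m>1$ and $\one^\top\vv^*\ne0$. Then no run, with any $\eta>0$, converges to a point of $\mathcal S$. If the points of $\mathcal S$ are local minimizers, then $\mathcal S$ has a neighborhood such that every run started in it with $\eta\le1/(m+1)$ has $f_T>f_0$ for some $T$.
\end{enumerate}
\end{thm}

\begin{rem}
The threshold $\eta_0$ depends on the initialization in the original proof too. Appendix~B shows that this cannot be avoided.
\end{rem}

\begin{rem}
Points of type~4 occur only when there are no spurious local minimizers. They are fixed points of the algorithm in (i), so they must be allowed as limits, but they are reached only if $\theta_0=\pi$. Indeed, by (\ref{eq:sign}) below, $\theta_t<\pi$ implies $\theta_{t+1}\le\theta_t+\sin\theta_t<\pi$, and $\theta_t$ cannot increase while $s_t>0$.
\end{rem}

\subsection{Derivatives of the Vanilla and Clipped ReLUs as STE}
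The surrogate enters the proof of (i) through one lemma.

\begin{lem}\label{lem:coarse}
Assume (\ref{eq:ste}) and $\vw\ne\zero$. Then
\[
\vg=(p\,\vv^\top\vd+a\,s)\,\vu-q\,s\,\ve,
\qquad 0\le p\le1,\quad 0\le q\le\sin\theta,\quad |a|\le3q,
\]
where $p,q,a$ depend only on $(r,\theta)$. The function $q$ is continuous, and it is positive for $0<\theta<\pi$.
\end{lem}

A step therefore turns $\vw$ toward $\vw^*$ if $s>0$ and away from it if $s<0$. Either way it lowers the term $\theta s/(2\pi)$ of the loss. Since $q\le\sin\theta$, a small step cannot carry the angle past $0$ or $\pi$. Write $\delta_t:=\theta_t-\theta_{t+1}$.

\begin{lem}\label{lem:descent}
Assume (\ref{eq:ste}). There is $\eta_0\in(0,\frac1{m+1}]$, depending only on $m,\vv^*,\vv^0,c_{\vw}$, such that if $\eta\le\eta_0$ and $r_t\ge c_{\vw}$ for all $t$, then $\{\vv^t\}$ is bounded and
\begin{gather}
s_t\delta_t\ge0,\qquad |\delta_t|\le\min\{|s_t|,\sin\theta_t\},\label{eq:sign}\\
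f_t-f_{t+1}\ge\frac\eta2\|\vd^t\|^2+\frac1{4\pi}|s_t\delta_t|,\label{eq:descent}\\
\|\vw^{t+1}-\vw^t\|\le\|\vd^t\|+8r_t|\delta_t|.\label{eq:step}
\end{gather}
\end{lem}

\begin{lem}\label{lem:turn}
Under the hypotheses of Lemma~\ref{lem:descent}, $\sum_t|\delta_t|<\infty$.
\end{lem}

The vector $\vd^t$ obeys a contraction driven by $\delta_t$, so it is summable too. By (\ref{eq:step}) the trajectory then has finite length, which gives the convergence in (i).

\begin{rem}
For $0<\theta<\pi$, Lemma~\ref{lem:loss} gives $\partial f/\partial\vw=-s\ve/(2\pi r)$. So Lemma~\ref{lem:coarse} contains the correlation formula $\langle\vg,\partial f/\partial\vw\rangle=qs^2/(2\pi r)\ge0$ of \citet{yin2019}. Note that $\ve$ reverses direction when $\vw$ crosses the line through $\vw^*$. The Lipschitz bound in their Lemma~3 therefore fails near that line when $s\neq0$. Working with $\theta$ avoids this difficulty.
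\end{rem}

\subsection{Derivative of the Identity Function as STE}
With the identity, the radial part of $\vg$ persists on $\mathcal S$.

\begin{lem}\label{lem:id}
For $\mu(x)=x$ and $\vw\ne\zero$, we have $\vg=(\|\vv\|^2\vu-s\,\vw^*)/\sqrt{2\pi}$. On $\mathcal S$ this equals $\gamma\vu/\sqrt{2\pi}$, where
\[
\gamma:=\|\bar\vv\|^2+\bar s=\frac{2(m-1)}{(m+1)^2}(\one^\top\vv^*)^2.
\]
\end{lem}

Under the hypotheses of (ii), $\gamma>0$. Near $\mathcal S$ the filter then moves toward the origin at a speed bounded below, until it is forced to vanish or to turn away from $-\vw^*$. If $\bar s<0$, either event raises the loss.

\begin{rem}
\citet{yin2019} express the failure of descent by the divergence of the ratio $\|\vg\|^2/(\|\vd\|^2+\langle\vg,\partial f/\partial\vw\rangle)$ at $\mathcal S$. This also follows from Lemma~\ref{lem:id}. The numerator tends to $\gamma^2/(2\pi)$, while the denominator equals $\|\vd\|^2+s^2\sin\theta/((2\pi)^{3/2}r)$ and tends to $0$. Part (ii) shows that the loss does increase, although this may take many steps.
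\end{rem}

\section{Concluding Remarks}
The proof separates two requirements on an STE in this model. Descent requires small steps that turn the filter in the right direction without overshooting. Convergence also uses the fact that the radial motion is controlled by the turning and by the second-layer gradient. Every surrogate satisfying (\ref{eq:ste}) has this control, and the identity does not. As in the original theorem, the lower bound on $\|\vw^t\|$ is an assumption.

\section*{Appendix}
\subsection*{A.\quad Main Proofs}

Write the projection of a row $\Z_i$ onto the span of $\vu$ and $\ve$ as $\rho(\sin\phi\,\vu-\cos\phi\,\ve)$. The angle $\phi$ is uniform on $[0,2\pi)$. The radius has density $\rho\exp(-\rho^2/2)$ on $(0,\infty)$ and mean $\sqrt{\pi/2}$. The remaining component of $\Z_i$ has mean zero, and these three variables are independent. In these coordinates,
\begin{equation}\label{eq:polar}
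\Z_i^\top\vw=r\rho\sin\phi,\qquad \Z_i^\top\vw^*=\rho\sin(\phi-\theta).
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:loss}]
By (\ref{eq:polar}), the student's $i$-th unit is active for $\phi\in(0,\pi)$, and the teacher's for $\phi\in(\theta,\pi+\theta)$. Each is active with probability $\frac12$, and both are active with probability $\frac12-\frac\theta{2\pi}$. Distinct rows are independent. Hence $\sigma(\Z\vw)$ and $\sigma(\Z\vw^*)$ each have second moment matrix $\M$, and
\[
\E\big[\sigma(\Z\vw)\sigma(\Z\vw^*)^\top\big]=\M-\frac\theta{2\pi}\I.
\]
Expanding the definitions of $f$ and $\vd$ gives the two formulas. If $\vw=\zero$, the student outputs $0$, so $f=\frac12(\vv^*)^\top\M\vv^*=F(\zero,\pi)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
The equation $\vd=\zero$ forces $\vv=\vv^*$ at $\theta=0$ and $\vv=\bar\vv$ at $\theta=\pi$, so the list is complete. For type~1, $f=0$. For type~2, every term on the right of (\ref{eq:expand}) is non-negative when $\tilde\vv$ is near $\bar\vv$.

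For types~3 and~4, we have $s\ge0$ and $\theta>0$. By (\ref{eq:expand}), changing $\vv$ alone increases the loss. Taking $\tilde\vv=\vv+\epsilon^2\vv^*$ and rotating $\vw$ so that $\tilde\theta=\theta-\epsilon$ changes it by at most $O(\epsilon^4)-\epsilon^3\|\vv^*\|^2/(2\pi)$, which is negative for small $\epsilon>0$. So these are saddle points. Finally, if $s=0$ then $\tilde\vv^\top\vv^*=(\tilde\vv-\vv)^\top\vv^*$. Thus (\ref{eq:expand}) is $o(\|\tilde\vv-\vv\|)$ as $(\tilde\vv,\tilde\theta)\to(\vv,\theta)$, and $\nabla f=\zero$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:coarse}]
Only $\phi\in(0,\pi)$ contributes to $d_i$ and to the $i$-th summand of $\vg$. On this interval, row $i$ contributes $v_i-v_i^*+v_i^*1_{\{\phi\le\theta\}}$ to $R$. The other rows are independent of $\Z_i$, so there is a constant $c_i$ such that, for $\phi\in(0,\pi)$,
\[
\E[R\mid\Z_i]=c_i+v_i^*\chi(\phi),\qquad \chi(\phi):=1_{\{\phi\le\theta\}}-\theta/\pi.
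\]
Since $\int_0^\pi\chi=0$, the definition of $\vd$ gives $d_i=c_i/2$. Summing over $i$,
\[
\vg=\int_0^\pi k(\phi)\,\big(2\vv^\top\vd+s\chi(\phi)\big)(\sin\phi\,\vu-\cos\phi\,\ve)\,\mathrm{d}\phi,
\qquad
k(\phi):=\frac{1}{2\pi}\E_\rho\big[\rho\,\mu'(r\rho\sin\phi)\big].
\]
By (\ref{eq:ste}), we have $0<k\le\frac14$ on $(0,\pi)$, and $k$ is non-increasing on $(0,\frac\pi2]$. Also $k(\pi-\phi)=k(\phi)$, so $\int_0^\pi k(\phi)\cos\phi\,\mathrm{d}\phi=0$. With $P(\theta):=\int_0^\theta k(\phi)\sin\phi\,\mathrm{d}\phi$, the claimed formula therefore holds for
\[
p=2P(\pi)\in[0,1],\qquad
q=\int_0^\theta k(\phi)\cos\phi\,\mathrm{d}\phi,\qquad
a=P(\theta)-\frac\theta\pi P(\pi).
\]
Since $\mu'$ is bounded and has at most countably many discontinuities, $q$ is continuous in $(r,\theta)$ by dominated convergence.

By the symmetry of $k$, replacing $\theta$ with $\pi-\theta$ preserves $q$ and changes the sign of $a$. So it suffices to prove the bounds for $\theta\le\frac\pi2$. There $q\le\sin\theta$ because $k\le1$. Put $K:=\int_0^\theta k$. Then $0\le P(\theta)\le K$, and since $k$ is non-increasing,
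\[
0\le\frac\theta\pi P(\pi)\le\frac{2\theta}\pi\int_0^{\pi/2}k\le K,
\qquad
q\ge\cos\frac\pi4\int_0^{\theta/2}k\ge\frac K{2\sqrt2}.
\]
Hence $|a|\le K\le3q$, and $q>0$ if $\theta>0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:descent}]
For $\eta\le1/(m+1)$, Lemma~\ref{lem:loss} and (\ref{eq:contract}) give
\[
\|\vv^{t+1}-\vv^*\|\le\Big(1-\frac\eta4\Big)\|\vv^t-\vv^*\|+\frac\eta2\|\vv^*\|.
\]
So $\|\vv^t-\vv^*\|\le\max\{\|\vv^0-\vv^*\|,2\|\vv^*\|\}$ for all $t$. By Lemmas~\ref{lem:loss} and~\ref{lem:coarse}, some $C\ge1$, depending only on $m,\vv^*,\vv^0$, bounds $\|\vv^*\|$, $\|\vv^t\|$, $|s_t|$ and $\|\vg^t\|$. Set
\[
\eta_0:=\min\Big\{\frac1{m+1},\ \frac{c_{\vw}}{2C},\ \frac1{C^2}\Big\}.
\]

Fix $t$ and drop it from the notation. Since $\eta\|\vg\|\le r/2$, we have $r_{t+1}\le2r$, and $\vw^{t+1}$ has a positive component along $\vu$. By Lemma~\ref{lem:coarse} we can therefore write
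\begin{equation}\label{eq:rotate}
\vw^{t+1}=r_{t+1}(\cos\delta\,\vu+\sin\delta\,\ve),\qquad |\delta|<\frac\pi2,\qquad r_{t+1}\sin\delta=\eta qs.
\end{equation}
Thus $s\delta\ge0$, and
\[
|\delta|\le2|\sin\delta|\le\frac{2\eta}{c_{\vw}}|s|\sin\theta\le\frac{|s|\sin\theta}{C}\le\min\{|s|,\sin\theta\}.
\]
Since $\sin\theta\le\min\{\theta,\pi-\theta\}$, we have $\theta-\delta\in[0,\pi]$. By (\ref{eq:rotate}), $\cos\theta_{t+1}=\cos(\theta-\delta)$. Hence $\delta=\delta_t$, and (\ref{eq:sign}) holds.

Next, (\ref{eq:expand}) gives
\[
f_{t+1}-f_t=-\eta\|\vd\|^2+\frac{\eta^2}2\vd^\top\M\vd-\frac{s\delta}{2\pi}+\frac{\eta\delta}{2\pi}\vd^\top\vv^*.
\]
The second term is at most $\frac\eta8\|\vd\|^2$. The last is at most $\frac\eta4\|\vd\|^2+\eta C^2\delta^2/(4\pi^2)$, and $\eta C^2\delta^2\le\delta^2\le s\delta$. This proves (\ref{eq:descent}).

Finally, Lemma~\ref{lem:coarse} and (\ref{eq:rotate}) give
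\[
\eta\|\vg\|\le\eta C\|\vd\|+4\eta q|s|\le\|\vd\|+4r_{t+1}|\delta|\le\|\vd\|+8r|\delta|,
\]
which is (\ref{eq:step}).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:turn}]
By (\ref{eq:descent}) and $f\ge0$, the losses decrease to a limit $f_\infty$, and $\sum_t|s_t\delta_t|<\infty$. If $\liminf_t|s_t|>0$, we are done.

Otherwise the bounded sequence $\{\vv^t\}$ has a subsequence converging to some $\hat\vv\perp\vv^*$. The value $F(\hat\vv,\theta)$ is the same for every $\theta$, and passing to the limit along the subsequence shows that it equals $f_\infty$. Hence, for \emph{every} $t$, (\ref{eq:expand}) gives
\[
f_t-f_\infty=F(\vv^t,\theta_t)-F(\hat\vv,\theta_t)
\le\|\vd^t\|\,\|\hat\vv-\vv^t\|-\frac18\|\hat\vv-\vv^t\|^2\le2\|\vd^t\|^2.
\]
Together with (\ref{eq:descent}), this yields $f_{t+1}-f_\infty\le(1-\eta/4)(f_t-f_\infty)$. By (\ref{eq:sign}) and (\ref{eq:descent}), we have $\delta_t^2\le|s_t\delta_t|\le4\pi(f_t-f_\infty)$. So $|\delta_t|$ decays geometrically.
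\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:id}]
The rows are independent and have mean zero, so only row $i$ contributes to $\E[R\,\Z_i]$. We have $\E[\sigma(\Z_i^\top\vw)\Z_i]=\vu/\sqrt{2\pi}$, and likewise for $\vw^*$. Thus $\E[R\,\Z_i]=(v_i\vu-v_i^*\vw^*)/\sqrt{2\pi}$, which gives the formula for $\vg$. On $\mathcal S$ we have $\vw^*=-\vu$, and by (\ref{eq:vbar}),
\[
\gamma=\bar\vv^\top(\bar\vv+\vv^*)=\frac{2\,\one^\top\vv^*}{m+1}\,\one^\top\bar\vv
=\frac{2\,\one^\top\vv^*}{m+1}\cdot\frac{m-1}{m+1}\,\one^\top\vv^*.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm}]
(i) Take $\eta_0$ from Lemma~\ref{lem:descent}. Then $f_{t+1}\le f_t$ by (\ref{eq:descent}). By (\ref{eq:sign})--(\ref{eq:step}), equality forces $\vd^t=\zero$, $\delta_t=0$ and $\vw^{t+1}=\vw^t$.

By Lemma~\ref{lem:loss}, $\vd^{t+1}=(\I-\eta\M)\vd^t-\delta_t\vv^*/(2\pi)$. So (\ref{eq:contract}) and Lemma~\ref{lem:turn} give
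\[
\sum_t\|\vd^t\|\le\frac4\eta\Big(\|\vd^0\|+\frac{\|\vv^*\|}{2\pi}\sum_t|\delta_t|\Big)<\infty.
\]
Thus $\{\vv^t\}$ converges. By (\ref{eq:step}), $r_{t+1}\le(1+8|\delta_t|)r_t+\|\vd^t\|$, and therefore
\[
\sup_t r_t\le\Big(r_0+\sum_t\|\vd^t\|\Big)\exp\Big(8\sum_t|\delta_t|\Big)<\infty.
\]
Using (\ref{eq:step}) again, $\sum_t\|\vw^{t+1}-\vw^t\|<\infty$. So $\{\vw^t\}$ converges, and its limit has norm at least $c_{\vw}$.

Both $\vd^t$ and $q_ts_t=-(\vg^t)^\top\ve^t$ tend to zero. By continuity, the limit satisfies $\vd=\zero$ and $qs=0$. Since $q>0$ for $0<\theta<\pi$, the limit is a critical point, and Proposition~\ref{prop} applies.

\medskip
(ii) Here $\gamma>0$. By Lemma~\ref{lem:id}, $\vg$ is continuous and non-zero at each point of $\mathcal S$, so no run converges to such a point.

Now suppose these points are local minimizers, so that $\bar s<0$. Choose $\epsilon\in(0,\frac\pi2)$ so small that $s\le\bar s/2$ and $s-\|\vv\|^2\cos\theta\ge\gamma/2$ throughout
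\[
\mathcal N:=\big\{(\vv,\vw):\ \|\vv-\bar\vv\|\le\epsilon\|\vv^*\|,\ \vw\ne\zero,\ \theta\ge\pi-\epsilon\big\}.
\]
In $\mathcal N$ the quantity $\vw^\top\vw^*$ is negative, and by Lemma~\ref{lem:id} each step raises it by at least $\eta\gamma/(2\sqrt{2\pi})$. A run started in $\mathcal N$ therefore has a first exit time $T$. Since $\vd=\M(\vv-\bar\vv)-\frac{\pi-\theta}{2\pi}\vv^*$, (\ref{eq:contract}) gives
\[
\|\vv^T-\bar\vv\|\le\Big(1-\frac\eta4+\frac\eta{2\pi}\Big)\epsilon\|\vv^*\|\le\epsilon\|\vv^*\|.
\]
So $s_T\le\bar s/2$ still holds, and the exit occurs because $\theta_T<\pi-\epsilon$ or because $\vw^T=\zero$. In the latter case $f_T=F(\zero,\pi)$. In both cases, (\ref{eq:expand}) at $(\bar\vv,\pi)$ gives
\[
f_T-F(\bar\vv,\pi)\ge\kappa:=\min\Big\{\frac{\epsilon|\bar s|}{4\pi},\ \frac12\bar\vv^\top\M\bar\vv\Big\}>0.
\]
The points of $\mathcal N$ with $f<F(\bar\vv,\pi)+\kappa$ form a neighborhood of $\mathcal S$ that does not depend on $\eta$. Every run started there has $f_T>f_0$.
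\end{proof}

\subsection*{B.\quad Dependence of the Learning Rate on the Initialization}
This example is not used in the proof. It shows that no single $\eta_0$ works for all initializations in Theorem~\ref{thm}(i), even with $c_{\vw}=1$.

Take the clipped ReLU, $m=1$, $v^*=1$ and any $\eta\le10^{-3}$. Start from $\vw^0=\vw^*$ and $v^0=V:=1/\eta$. Then $F(v,0)=(v-1)^2/4$ and $F(v,\pi)=(v^2+1)/4$. For $\theta\in\{0,\pi\}$, Lemma~\ref{lem:coarse} and its proof give $\vg=p(r)\,v\,d\,\vu$, where, for a standard Gaussian $x$,
\[
p(r)=2\,\E\big[x\,1_{\{0<rx<1\}}\big]=\sqrt{2/\pi}\,\big(1-\exp(-1/(2r^2))\big).
\]
In particular, $p(1)>0.3$ and $p(r)\le0.4/r^2$.

The first step gives $v^1\in(V-1,V)$ and $\vw^1=\big(1-p(1)(V-1)/2\big)\vw^*$. Hence $\theta_1=\pi$, $r_1\ge V/10+40$, and $f_1>f_0$. As long as $\theta_t=\pi$ and $r_t\ge V/10$, we have $v^{t+1}=(1-\eta/2)v^t$, and $\vw^t$ moves toward the origin by
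\[
\tfrac12\eta\,p(r_t)(v^t)^2\le20\eta(1-\eta/2)^{t-1}.
\]
These bounds sum to $40$ over $t\ge1$. By induction, $\theta_t=\pi$ and $r_t\ge V/10$ for all $t\ge1$. So $\|\vw^t\|\ge1$ for all $t$, and yet the loss is not monotone.

\end{document}
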